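\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{\textbf{\Large When Information Reduces Disagreement:\\ A Characterization and Applications}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We characterize the measures of disagreement that Bayesians with different priors always expect public information to (weakly) reduce. Agents and states are finite in number and priors have full support, but neither priors nor experiments need be ordered. Consider any measure that does not rise when states are pooled. A given agent expects it to fall if and only if it is a lower envelope of her gains from betting with the others. All agents do if and only if it is a lower envelope of increasing, separately concave functions evaluated on Pareto frontiers of bets. We construct an explicit index that every member of a group expects to fall; with two agents and two states, it is the difference in their beliefs. Among nonconstant $f$-divergences, only the R\'enyi family can be rescaled so that anyone expects a fall. Each of the others can be raised with certainty. We apply these ideas to polarization and to bargaining.
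\end{abstract}

\newpage
\section{Introduction}

Two Bayesians who start from different priors and see the same signal may end up further apart than they began. Should they at least \emph{expect} to end up closer? \citet{KLS21}, KLS hereafter, show that they should if disagreement is the distance between means, the priors are likelihood-ratio ordered, and the signal has the monotone likelihood-ratio property (MLRP). These ordering requirements are automatic with two states. Beyond that they are restrictive, and the conclusion can fail without them. They are hard to defend when the state has several dimensions, or when people disagree about how evidence should be read. Is there any sense in which information is always expected to reduce disagreement? If so, what are all such senses?

\paragraph{Expected disagreement.} Section \ref{sec:main} answers both questions for any finite number of agents with full-support priors on a finite state space. A \emph{disagreement measure} is any function of the agents' beliefs that does not rise when distinctions between states are erased. Someone \emph{expects it to fall} if, whatever the priors, a Blackwell more informative public experiment weakly lowers her expectation of it. Theorem \ref{thm:main} characterizes these measures. The answer depends on whose expectation is taken.

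\begin{itemize}
\item \emph{One of the agents} expects a measure to fall if and only if it is the minimum, over some family of preferences, of her gain from betting with the others.
\item \emph{All of the agents} expect it to fall if and only if it is a minimum of welfare functions, increasing and concave in each agent's payoff separately, over Pareto frontiers of bets.
\item \emph{Every outside observer} expects it to fall if and only if no signal can ever raise it. With two agents and unlabeled states, this leaves only increasing functions of the largest odds ratio between their beliefs.
\end{itemize}

It has been understood since \citet{Hirshleifer71} that public information destroys opportunities to trade. The theorem supplies a converse: once ordering assumptions are dropped, every guarantee that information reduces disagreement is a form of Hirshleifer's effect.

Two further theorems concern explicit measures. Draw one state from each agent's belief, and ask how far the joint distribution of the draws is from being exchangeable. Theorem \ref{thm:index} shows that every agent expects the resulting index to fall. With two agents and two states the index is the one KLS use, so their binary-state result extends to arbitrary groups, finite state spaces and experiments. Theorem \ref{thm:renyi} classifies the $f$-divergences. Those in the (multivariate) R\'enyi family can be rescaled so that all the agents involved expect them to fall. Every other nonconstant one, including total variation and Jensen--Shannon, can be raised \emph{with certainty} by a public signal.

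\paragraph{Applications.} We use the link between disagreement and betting in two settings.

\paragraph{\emph{Polarization.}} The martingale property is the only restriction on what a Bayesian can predict about her own posterior. Section \ref{sec:polar} gives the counterpart for her prediction about everyone's posteriors on an issue. A prediction is generated by some experiment if and only if it never makes waiting for the signal better than betting now (Proposition \ref{prop:split}). For two agents, we also compute exactly how much prior disagreement, in total variation, is needed to generate a given distribution of the gap between posterior means (Proposition \ref{prop:polar}).

\paragraph{\emph{Bargaining.}} Differences of opinion make room for contingent deals. Section \ref{sec:bargain} shows that if two parties are weakly risk averse and their outside options have a decreasing density, then both expect better public information to make a deal less likely. A by-product is a version of KLS's theorem, for quantiles instead of means, that keeps their ordering of priors but needs no MLRP.

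\section{Expected Disagreement}
\label{sec:main}

There are $n\geq2$ agents. We call agent 1 Anne and agent 2 Bob. A state space is a finite set $\Omega$ in which each state carries a \emph{label} $\theta(\omega)$ from a fixed finite set $\Theta$. The label is the part of the state that has intrinsic meaning, such as a product's quality. States are \emph{unlabeled} if $\Theta$ is a singleton. A \emph{profile} $p=(p_1,\ldots,p_n)$ consists of full-support beliefs on a state space, and $p(\omega)\in\R^n_{++}$ denotes the vector of probabilities of $\omega$. Throughout, ``increasing,'' ``fall'' and similar terms are meant weakly.

An \emph{experiment} has finitely many public signals $s$, with commonly known likelihoods $\pi(s|\omega)$. Signals that never occur are discarded. Agent $i$ assigns $s$ the probability $P_i(s)\equiv\sum_\omega\pi(s|\omega)p_i(\omega)$. The posterior profile, on the states that $s$ does not rule out, is $p^s$. Disagreement about likelihoods is accommodated by making the signal part of the state.

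A profile $q$ is a \emph{coarsening} of $p$ if $q(\omega')=\sum_\omega K(\omega'|\omega)p(\omega)$ for some Markov kernel $K$ that preserves labels. A \emph{disagreement measure} is a real-valued function $D$ of profiles such that $D(q)\leq D(p)$ whenever $q$ is a coarsening of $p$. All $f$-divergences qualify. So does every function of the beliefs about the label, such as the distance between means. Agent $i$ \emph{expects $D$ to fall} if
\begin{equation}
\label{e:fall}
\sum_sP_i(s)D(p^s)\leq D(p)\quad\text{for all profiles and experiments.}
\end{equation}
This is equivalent to her expectation of $D$ being lower under any experiment that is more informative in the sense of \citet{Blackwell53}: reveal the garbled signal first, and then apply \eqref{e:fall} to the original one. We say that \emph{every outside observer} expects $D$ to fall if \eqref{e:fall} holds with $P_i(s)$ computed from any full-support prior on $\Omega$.

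\subsection{The characterization}

An \emph{economy} $C$ specifies, for each label, a set $C_\theta\subset\R^n$ of feasible payoff vectors. Each $C_\theta$ is defined by finitely many (possibly no) inequalities $z\cdot x\leq a$ with $z\in\R^n_{++}$. A \emph{bet} selects $x(\omega)\in C_{\theta(\omega)}$ in each state. The subjective expected payoffs from bets form the set
\[
C(p)\equiv\big\{(\E_{p_1}[x_1],\ldots,\E_{p_n}[x_n]) : x\text{ is a bet}\big\},
\]
whose boundary $\partial C(p)$ is the Pareto frontier. Agent $i$'s \emph{gain from betting} is the most she can get from a bet that the others accept:
\[
V_i^C(p)\equiv\sup\{u_i : u\in C(p),\ u_j\geq0\text{ for all }j\neq i\}\in(-\infty,\infty].
\]
For example, take two agents, unlabeled states and $C\neq\R^2$. Then
\[
V_1^C(p)=\sup\{\E_{p_1}[U(w)] : \E_{p_2}[w]\leq0\}
\]
for a concave, strictly increasing, piecewise-linear utility $U$. Anne buys her favorite portfolio $w$ at Bob's odds.

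\begin{theorem}
\label{thm:main}
Let $D$ be a disagreement measure.
\begin{enumerate}[label=(\roman*)]
\item Agent $i$ expects $D$ to fall if and only if there is a family $\mathcal C$ of economies such that, for all $p$,
\[
D(p)=\min_{C\in\mathcal C}V_i^C(p).
\]
\item All agents in a nonempty set $I$ expect $D$ to fall if and only if, for all $p$,
\[
D(p)=\min_{(C,W)\in\mathcal F}\ \inf_{u\in\partial C(p)}W(u),
\]
where $\mathcal F$ is a family of pairs in which $C$ is an economy and $W:\R^n\to[-\infty,\infty)$ is increasing, and concave in $u_i$ separately for each $i\in I$. (Here $\inf\emptyset=\infty$.)
\item Every outside observer expects $D$ to fall if and only if $D(p^s)\leq D(p)$ for every profile and signal. With two agents and unlabeled states, this holds if and only if $D$ is an increasing function of
\[
\eta(p)\equiv\max_{\omega,\omega'}\frac{p_1(\omega)p_2(\omega')}{p_2(\omega)p_1(\omega')}.
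\]
\end{enumerate}
\end{theorem}

The theorem assumes no continuity, symmetry or additivity of $D$.\footnote{\label{fn:domain}The proofs of (i) and (ii) apply unchanged if $D$ is defined only on a set of profiles that is closed under updating. In particular, if the state space is fixed and each state is its own label, they cover every function of the agents' beliefs.} Its proof, like all those omitted from the text, is in Appendix \ref{app:proofs}.

The ``if'' direction of (i) is Hirshleifer's argument. Suppose Anne plans to wait for the signal and then propose an acceptable bet $x^s$. She could instead propose $x(\omega)=\sum_s\pi(s|\omega)x^s(\omega)$ right away. This is a bet by convexity, and for every agent $j$,
\begin{equation}
\label{e:replicate}
\E_{p_j}[x_j]=\sum_sP_j(s)\,\E_{p_j^s}[x_j^s].
\end{equation}
So the others accept, and Anne does as well as by waiting.

That argument treats Anne differently from the others, so it is less clear that everyone can expect the same number to fall. Part (ii) rests on a property of frontiers. Take a point on the prior frontier and any one agent. Her payoff can be replaced by a signal-contingent payoff with the same mean under her belief, leaving the others' payoffs fixed, so that each resulting point is on or beyond the posterior frontier. Separately concave functions are the ones that fall under all such moves, as in the theory of bi-martingales \citep{AH86}.

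For the converses, we turn a supporting hyperplane of $D$ into an economy with one constraint per state. Any profile that permits only small gains in this economy is a coarsening of a posterior at which $D$ is small. The economy therefore bounds $D$ on all state spaces at once.

The proof draws on the reduction of heterogeneous-prior problems to concavity in one agent's posterior \citep{AC16}, and on the correspondence between divergences and convex sets \citep[e.g.,][]{WC24}. The theorem is in the spirit of \citet{FK19}, who ground measures of a single agent's uncertainty in decision problems. \citet{HR20} and \citet{EOSV26} obtain relatives and extensions of KLS's theorem under likelihood-ratio assumptions.

\subsection{An index that everyone expects to fall}

Draw one state from each agent's belief, independently. If the agents agree, the joint distribution of the draws does not depend on which draw came from whom. We measure disagreement by the failure of overlap among the $n!$ possible attributions:
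\begin{equation}
\label{e:G}
G(p)\equiv1-\sum_{(\omega_1,\ldots,\omega_n)\in\Omega^n}\ \min_\sigma\ \prod_{k=1}^np_{\sigma(k)}(\omega_k),
\end{equation}
where $\sigma$ ranges over permutations of the agents. Let $\delta(p)\equiv1-\sum_\omega\min_ip_i(\omega)$, which for two agents is the total variation distance.

\begin{theorem}
\label{thm:index}
$G$ is a disagreement measure, and every agent expects it to fall. Moreover,
\[
\delta(p)\leq G(p)\leq1-(1-\delta(p))^n.
\]
\end{theorem}

In particular, $G$ vanishes only at consensus. With two agents,
\begin{equation}
\label{e:G2}
G(p)=\frac12\sum_{\omega,\omega'}\big|p_1(\omega)p_2(\omega')-p_2(\omega)p_1(\omega')\big|.
\end{equation}
If there are also two states, this is $|p_1(\omega)-p_2(\omega)|$, and Theorem \ref{thm:index} is KLS's Corollary 1.

The two-agent case has a short proof. Expression \eqref{e:G2} is the Gini coefficient of the likelihood ratio $\ell=p_1/p_2$ under Bob's prior. Thus $G(p)=\int_0^\infty F(1-F)$, where $F$ is Bob's distribution function for $\ell$. Let $F_s$ be its posterior counterpart. A signal multiplies the likelihood ratio by $P_2(s)/P_1(s)$, so $P_1(s)G(p^s)=P_2(s)\int_0^\infty F_s(1-F_s)$. Therefore
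\[
G(p)-\sum_sP_1(s)G(p^s)=\sum_sP_2(s)\int_0^\infty(F_s-F)^2\geq0.
\]
Anne expects disagreement to fall by exactly as much as Bob expects to learn about their likelihood ratio. For larger groups, the proof uses an exchange property of the assignment problem in \eqref{e:G}.

Theorem \ref{thm:index} is a monotone complement to the asymptotic merging theorem of \citet{BD62}. Along any sequence of public signals, $G$ is a supermartingale under every agent's belief. By the maximal inequality, each agent assigns probability at most $n\delta(p)/\varepsilon$ to $\delta$ ever reaching $\varepsilon$.

\subsection{Divergences}

The most familiar disagreement measures are the $f$-divergences,
\[
D_f(p)\equiv\sum_\omega f(p(\omega)),
\]
where $f:\R^n_{++}\to\R$ is convex and homogeneous of degree one. Adding a linear function to $f$ only adds a constant to $D_f$, so we take $f$ to be nonlinear. Say that $f$ is of \emph{R\'enyi type} if, up to a linear function,
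\begin{equation}
\label{e:renyi}
f(z)=\kappa\prod_jz_j^{\alpha_j}\qquad\text{or}\qquad f(z)=z_l\sum_{j\neq l}\gamma_j\log\frac{z_l}{z_j}\ \text{ for some agent }l.
\end{equation}
The second form gives weighted sums of Kullback--Leibler divergences.

\begin{theorem}
\label{thm:renyi}
If $f$ is of R\'enyi type, then there is a strictly increasing transformation of $D_f$ that is expected to fall by every agent $j$ on whose coordinate $z_j$ the expression in \eqref{e:renyi} depends. For every other nonlinear $f$, there are a profile and a two-signal experiment such that $D_f(p^s)>D_f(p)$ after both signals.
\end{theorem}

For instance, Anne and Bob both expect $1-\exp(-R_\alpha)$ to fall, where $R_\alpha$ is the R\'enyi divergence of any finite order $\alpha\geq1/2$, taken in either direction.

The first half of the theorem has precedents. \citet{Zanardo17} shows that expected disagreement falls for a family of measures that includes the Kullback--Leibler divergence. The two-agent case of order $1/2$ is a classical instance of the result of \citet{Rouchon11} on quantum filters. Our contribution is the second half. Existing derivations of the R\'enyi family rely on additivity over independent draws or on large samples \citep{MPST21,FFHT24,Balsubramani26}. Here the family is singled out among $f$-divergences by the requirement that a public signal cannot be certain to drive people apart.

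\section{Polarization}
\label{sec:polar}

Bayesians can polarize on an issue when they also differ on matters that bear on the interpretation of evidence \citep[e.g.,][]{AM12,ACY16}. We ask what limits their priors place on this.

\paragraph{Feasible forecasts.} Let the issue be the label $\theta$, and fix a prior profile $p$. A \emph{forecast} for Anne is a finite list $(\lambda_s,q^s)_s$. The $\lambda_s>0$ sum to one, and each $q^s$ is a profile of beliefs about $\theta$, with common support. The forecast is \emph{feasible} if there is an experiment on $\Omega$ such that, for every $s$, $P_1(s)=\lambda_s$ and the posteriors about $\theta$ are $q^s$.

\begin{proposition}
\label{prop:split}
A forecast is feasible if and only if $\sum_s\lambda_sV_1^C(q^s)\leq V_1^C(p)$ for every economy $C$.
\end{proposition}

This is a version of the splitting lemma \citep{AM95} for heterogeneous priors. As in \citet{Morris94} and \citet{ABST21}, linear duality converts a restriction on beliefs into a statement about trade. The latter paper treats a common prior and different information, whereas we treat different priors and common information.

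\paragraph{The distance between means.} There is a closed-form answer if only the size of the prior disagreement is specified. Let $n=2$. For a variable $h:\Omega\to[0,1]$, let $d_s\equiv|\E_{p_1^s}[h]-\E_{p_2^s}[h]|$ be the gap that KLS study.

\begin{proposition}
\label{prop:polar}
Let $\tau$ be a finitely supported distribution on $[0,1)$. Consider all profiles $p$, variables $h$ and experiments under which Anne's distribution of $d_s$ is $\tau$. The infimum of $\delta(p)$ over them is
\begin{equation}
\label{e:polar}
\max_{\rho\in[0,1]}\ \E_{d\sim\tau}\left[\min\left\{\rho d,\ (1-\rho)\frac{d}{1-d}\right\}\right].
\end{equation}
\end{proposition}

Thus a gap of $d$ can be produced with certainty from a prior distance arbitrarily close to $d/(2-d)$, but from no smaller one. Given prior distance $\delta$, Anne's probability of a gap of at least $\varepsilon$ is at most $\delta(2-\varepsilon)/\varepsilon$; take $\rho=1/(2-\varepsilon)$.

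Since $d_s\leq\delta(p^s)$, Theorem \ref{thm:index} bounds her expectation of the gap by $2\delta-\delta^2$. This bound is sharp. If $\tau$ puts probability $\delta$ near $1$ and probability $1-\delta$ on $\delta$, its mean is near $2\delta-\delta^2$, while \eqref{e:polar} is at most $\delta$.

\paragraph{Polarization in groups.} Indices of social polarization usually rank an even split above a lone dissenter. That ranking conflicts with \eqref{e:fall}.

\begin{proposition}
\label{prop:dissent}
Let states be unlabeled, and suppose that on each state space the disagreement measure $D$ extends continuously to beliefs without full support. If agent $i$ expects $D$ to fall, then $D$ is maximized when there are two states, $i$ is certain of one, and everyone else is certain of the other.
\end{proposition}

\begin{proof}
Take any profile $q$ and add a state $*$. Let agent $i$ give $*$ probability $\varepsilon$ and the others give it probability $1-\varepsilon$, with beliefs $q$ conditional on the complement. Apply \eqref{e:fall} to the experiment that reveals whether $*$ obtains, and let $\varepsilon\to0$. This gives $D(q)\leq D(p^0)$, where in $p^0$ agent $i$ believes $q_i$ and the others are certain of $*$. The profile $p^0$ is a coarsening of the one in the statement, and the coarsening inequality extends to this pair by continuity.
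\end{proof}

With four or more agents, then, no one can always expect the average pairwise total variation distance to fall, or even the average of the pairwise indices \eqref{e:G2}. This is why $G$ is not built by averaging over pairs.

\section{Bargaining}
\label{sec:bargain}

\paragraph{Model.} Anne and Bob can divide a unit surplus by a contract $y:\Omega\to[0,1]$ that specifies Anne's share in each state. Each has a continuous, increasing and concave utility $U_i$ of his or her own share, with $U_i(0)=0$ and $U_i(1)=1$. They first observe a public signal. Outside options $(v_1,v_2)\in[0,1]^2$ are then drawn, independently of the state and signal, from a known density $w$ that is decreasing in each argument. A deal is struck if and only if some contract gives both parties at least their outside options. Let $Q(p)$ be the probability of a deal when their beliefs are $p$.

\begin{proposition}
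\label{prop:bargain}
Both parties expect $Q$ to fall. If they are risk neutral and $w$ is uniform, then $Q=(1+G)/2$.
\end{proposition}

\begin{proof}
For $v\in[0,1]$, let
\[
\Phi_p(v)\equiv\max\{\E_{p_1}[U_1(y)] : \E_{p_2}[U_2(1-y)]\geq v\}\in[0,1].
\]
Averaging contracts as in \eqref{e:replicate}, and using concavity of the $U_i$, gives $\sum_sP_1(s)\Phi_{p^s}(v)\leq\Phi_p(v)$. Now
\[
Q(p)=\int_0^1\int_0^{\Phi_p(v_2)}w(v_1,v_2)\,\mathrm dv_1\,\mathrm dv_2,
\]
and the inner integral is increasing and concave in its upper limit. Jensen's inequality gives \eqref{e:fall} for Anne. Integrating in the other order gives it for Bob.

Under risk neutrality, the set of attainable payoffs is the sum over $\omega$ of the segments joining $(p_1(\omega),0)$ and $(0,p_2(\omega))$. The area of a sum of segments is the sum of the absolute determinants of their pairs, which is \eqref{e:G2}. The set contains $(1,0)$ and $(0,1)$ and is symmetric about $(1/2,1/2)$. So the part of the unit square in or below it has area $(1+G)/2$.
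\end{proof}

\paragraph{Quantiles.} Under risk neutrality, $\Phi_p(1-u)=\max\{\E_{p_1}[y]:\E_{p_2}[y]\leq u\}$. Suppose, as KLS do, that states are real numbers and $p_1/p_2$ is decreasing. This ordering survives any signal. By the Neyman--Pearson lemma, $\Phi_p(1-u)$ is then Anne's probability that the state lies in the bottom fraction $u$ of Bob's belief, splitting an atom if necessary. That probability is at least $u$, and it would equal $u$ if Bob shared her belief. The proof above shows that a more informative experiment brings her expectation of it closer to $u$. In terms of quantiles, information validates the prior whether or not experiments have the MLRP.

\section{Conclusion}

Ordering assumptions are needed to sign the effect of information on the distance between means, and our results do not replace KLS's theorem for that purpose. They identify what survives without those assumptions: information reduces disagreement insofar as disagreement is something to bet on.

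The characterization also bears on signaling. In KLS's application, exogenous information matters through a sender's expected gain from inducing a belief different from his own. By footnote \ref{fn:domain}, Theorem \ref{thm:main}(i) describes all the gain functions for which better public information always weakens this temptation. We have considered only public signals. A corresponding characterization for private signals remains open.

\appendix
\section{Proofs}
\label{app:proofs}

Write $c\circ z$ for the coordinatewise product, $e_i$ for a unit vector, and $\one$ for a vector of ones. Given a profile $p$ and a nonzero $t\in\R^\Omega_+$, let
\[
P(t)\equiv\sum_\omega t_\omega p(\omega)\in\R^n_{++},\qquad p_j^t(\omega)\equiv\frac{t_\omega p_j(\omega)}{P_j(t)}.
\]
So $p^t$ is the posterior after a signal whose likelihood is proportional to $t$. An experiment is a decomposition $\one=\sum_st^s$. We use the following observation twice.

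\medskip
\noindent\textbf{Observation.} Let $q$ be a profile and $c\in\R^n_{++}$. Suppose that for each state $\omega'$ of $q$, $c\circ q(\omega')=P(t^{\omega'})$ for some $t^{\omega'}\geq0$ supported on states with the same label as $\omega'$. Let $t=\sum_{\omega'}t^{\omega'}$. Then $P(t)=c$, and $q$ is a coarsening of $p^t$ through the kernel $K(\omega'|\omega)=t^{\omega'}_\omega/t_\omega$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: frontiers.} Fix an economy. If $C_\theta=\{x:z_k\cdot x\leq a_k\text{ for all }k\}$, then $C_\theta$ is nonempty, and linear programming duality gives
\begin{equation}
\label{e:LP}
\psi_\theta(y)\equiv\sup_{x\in C_\theta}y\cdot x=\min\Big\{\sum_kt_ka_k : t\geq0,\ \sum_kt_kz_k=y\Big\},
\end{equation}
with $\min\emptyset=\infty$. In particular, $\psi_\theta(y)$ is finite only if $y=0$ or $y\in\R^n_{++}$. The set $C(p)$ is a nonempty polyhedron, is closed downward, and has support function $\Psi_p(c)=\sum_\omega\psi_{\theta(\omega)}(c\circ p(\omega))$. By separation,
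\begin{equation}
\label{e:sep}
u\notin\interior C(p)\iff\Psi_p(c)\leq c\cdot u\ \text{ for some }c\in\R^n_{++}.
\end{equation}
Any point outside $C(p)$ can be lowered along the diagonal until it meets the frontier. So an increasing $W$ has the same infimum on $\partial C(p)$ as on the complement of $\interior C(p)$.

\emph{Step 2: sufficiency in (i) and (ii).} For (i), let $C$ attain the minimum at $p$. By \eqref{e:replicate},
\[
\sum_sP_i(s)D(p^s)\leq\sum_sP_i(s)V_i^C(p^s)\leq V_i^C(p)=D(p).
\]

For (ii), let $(C,W)$ attain the minimum at $p$, and fix $i\in I$ and $u\in\partial C(p)$. By \eqref{e:sep} and $u\in C(p)$, there is $c\in\R^n_{++}$ with $\Psi_p(c)=c\cdot u$. Put $c^s=c\circ P(s)$. Then $c^s\circ p^s(\omega)=\pi(s|\omega)\,c\circ p(\omega)$, so the numbers $\Psi_{p^s}(c^s)$ are finite and sum to $\Psi_p(c)$. Define $u^s$ by
\[
u^s_j=u_j\ \text{ for }j\neq i,\qquad c^s\cdot u^s=\Psi_{p^s}(c^s).
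\]
Summing the last equation over $s$ gives $\sum_sP_i(s)u_i^s=u_i$. By \eqref{e:sep}, $u^s\notin\interior C(p^s)$, so $W(u^s)\geq D(p^s)$. Concavity in $u_i$ now gives $W(u)\geq\sum_sP_i(s)D(p^s)$. Take the infimum over $u$.

\emph{Step 3: a supporting economy.} Suppose the agents in $I$ expect $D$ to fall; for part (i), let $I=\{i\}$. Fix a profile $p$ and write $g(t)=D(p^t)$. Apply \eqref{e:fall} to the prior $p^{t+t'}$ and the experiment with likelihoods $t_\omega/(t_\omega+t'_\omega)$ and $t'_\omega/(t_\omega+t'_\omega)$. This gives, for each $j\in I$,
\begin{equation}
\label{e:super}
P_j(t)g(t)+P_j(t')g(t')\leq P_j(t+t')g(t+t').
\end{equation}
Fix $i\in I$. The function $t\mapsto P_i(t)[g(t)-D(p)]$ is homogeneous of degree one and superadditive, hence concave. It has a supergradient $a$ at the interior point $\one$. Since the function vanishes on the ray through $\one$,
\begin{equation}
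\label{e:support}
a\cdot\one=0\qquad\text{and}\qquad P_i(t)[g(t)-D(p)]\leq a\cdot t\ \text{ for all }t.
\end{equation}
Define an economy by
\begin{equation}
\label{e:economy}
C_\theta=\{x: p(\omega)\cdot x\leq a_\omega\text{ for all }\omega\text{ with }\theta(\omega)=\theta\}.
\end{equation}
Summing the constraints gives $\Psi_p(\one)\leq0$. Hence $V_i^C(p)\leq0$ and $0\notin\interior C(p)$.

Now let $q$ be any profile, on any state space, and let $u\notin\interior C(q)$. Choose $c$ as in \eqref{e:sep}. For each state $\omega'$ of $q$, choose a minimizer $t^{\omega'}$ in \eqref{e:LP} for $\theta=\theta(\omega')$ and $y=c\circ q(\omega')$. Their sum $t$ has $a\cdot t=\Psi_q(c)$. By the Observation, $P(t)=c$ and $q$ is a coarsening of $p^t$. We have shown:
\begin{equation}
\label{e:key}
u\notin\interior C(q)\implies\text{there is }t\neq0\text{ with }a\cdot t\leq P(t)\cdot u\text{ and }D(q)\leq g(t).
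\end{equation}

\emph{Step 4: necessity in (i).} If $ve_i\notin\interior C(q)$, then \eqref{e:support} and \eqref{e:key} imply $D(q)-D(p)\leq v$. So $ve_i\in C(q)$ for all $v<D(q)-D(p)$, and therefore $V_i^C(q)\geq D(q)-D(p)$. Translate each $C_\theta$ by $D(p)e_i$. The gain from betting is then at least $D$ at every profile, with equality at $p$. Let $\mathcal C$ contain one such economy for each $p$.

\emph{Step 5: necessity in (ii).} Keep the economy \eqref{e:economy}, and define
\[
W(u)=\sup\{g(t): t\in\R^\Omega_+\setminus\{0\},\ a\cdot t\leq P(t)\cdot u\},
\]
with $\sup\emptyset=-\infty$. This function is increasing. By \eqref{e:support}, it is bounded above by $D(p)+\max_\omega a_\omega/p_i(\omega)$, and $W(0)\leq D(p)$.

To see that $W$ is concave in $u_j$ for $j\in I$, let $u$ and $u'$ differ only in coordinate $j$. Let $t$ and $t'$ satisfy their respective constraints, scaled so that $P_j(t)=P_j(t')=1$. For $\lambda\in(0,1)$, put $t''=\lambda t+(1-\lambda)t'$ and $u''=\lambda u+(1-\lambda)u'$. Then
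\[
P(t'')\cdot u''=\lambda P(t)\cdot u+(1-\lambda)P(t')\cdot u'\geq a\cdot t''.
\]
So $W(u'')\geq g(t'')\geq\lambda g(t)+(1-\lambda)g(t')$, by \eqref{e:super}. Taking suprema proves concavity.

By \eqref{e:key}, $\inf_{\partial C(q)}W\geq D(q)$ for every $q$. Since $0\notin\interior C(p)$, we also have $\inf_{\partial C(p)}W\leq W(0)\leq D(p)$. Let $\mathcal F$ contain one such pair for each $p$.

\emph{Step 6: part (iii).} If no signal raises $D$, then everyone expects it to fall. Conversely, scale any likelihood $t$ so that its largest coordinate, say $t_{\omega^*}$, is one. Consider the experiment $(t,\one-t)$. As an observer's prior concentrates on $\omega^*$, her expectation of $D$ tends to $D(p^t)$. Hence $D(p^t)\leq D(p)$.

Let $n=2$ and let states be unlabeled. No signal raises $\eta$, so none raises an increasing function of it. Conversely, suppose no signal raises $D$, and let $\eta(q)\leq\eta(p)$. We can choose $c\in\R^2_{++}$ so that every ratio $c_1q_1(\omega')/(c_2q_2(\omega'))$ lies between the smallest and largest values of $p_1/p_2$. Each $c\circ q(\omega')$ is then a nonnegative combination of the vectors $p(\omega)$. By the Observation, $D(q)\leq D(p^t)\leq D(p)$ for some $t$. So $D$ is an increasing function of $\eta$.
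\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
Let $m(\omega_1,\ldots,\omega_n)$ be the minimum in \eqref{e:G}. It is positive and symmetric in its arguments. Let $M=1-G$ be its total mass.

The measure $m$ lies below each of the $n!$ product measures. Applying a kernel to every coordinate preserves these inequalities and the mass of $m$. So coarsening raises $M$, and $G$ is a disagreement measure. Next, $m\geq\prod_k\min_ip_i(\omega_k)$ gives $M\geq(1-\delta)^n$. Choosing $\sigma$ with $\sigma(1)=i$ shows that $\sum_{\omega_2,\ldots,\omega_n}m\leq p_i(\omega_1)$ for every $i$, so $M\leq1-\delta$. It remains to prove \eqref{e:fall}.\footnote{Step 1 is the exchange property of valuated matroids \citep{DW92}, in the case of assignments. The subadditivity in Step 3 is a relative of the reverse Brunn--Minkowski inequality of \citet{KT14}. We prove both directly.}

\emph{Step 1: an exchange inequality.} Fix $\omega_3,\ldots,\omega_n$ and abbreviate $m(a,b)=m(a,b,\omega_3,\ldots,\omega_n)$. We claim that for all states $a,b,c,d$,
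\begin{equation}
\label{e:exchange}
m(a,b)\,m(c,d)\geq\min\{m(a,c)\,m(b,d),\ m(a,d)\,m(b,c)\}.
\end{equation}
Treat $a,b,c,d,\omega_3,\ldots,\omega_n$ as $n+2$ distinct items, even if some are the same state. Give the edge between agent $i$ and item $\omega$ the weight $p_i(\omega)$. Draw in red a matching of the agents to $\{a,b,\omega_3,\ldots,\omega_n\}$ with the least product of weights. Draw in blue such a matching to $\{c,d,\omega_3,\ldots,\omega_n\}$.

Every agent and every $\omega_k$ has one edge of each color. Items $a,b$ have only a red edge, and $c,d$ only a blue one. The component containing $a$ is thus an alternating path. It enters items along blue edges, so it ends at $c$ or $d$. Swap the colors along this path. The two matchings now cover $\{b,c\}$ and $\{a,d\}$, or $\{b,d\}$ and $\{a,c\}$, in addition to the $\omega_k$. The product of all the weights is unchanged, which proves \eqref{e:exchange}.

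\emph{Step 2: the matrix $m(a,b)$ is positive semidefinite.} Fix a state $o$ and let
\[
k(a,b)=\frac{m(a,b)}{m(a,o)\,m(b,o)}.
\]
Setting $d=o$ in \eqref{e:exchange} gives $k(a,b)\geq\min\{k(a,c),k(b,c)\}$. So for each $r>0$, the relation $k(a,b)>r$ is symmetric and transitive. Its indicator matrix consists of disjoint diagonal blocks of ones, with zeros elsewhere, and is positive semidefinite. Integrating over $r$ shows that $k$ is positive semidefinite, and hence so is $m$.

\emph{Step 3: conclusion.} For $t\in\R^\Omega_+$, define
\[
N(t)=\sum_{\omega_1,\ldots,\omega_n}m(\omega_1,\ldots,\omega_n)\prod_{k=1}^nt_{\omega_k},\qquad
B_t(a,b)=\sum_{\omega_3,\ldots,\omega_n}m(a,b,\omega_3,\ldots,\omega_n)\prod_{k=3}^nt_{\omega_k}.
\]
By Step 2, $B_t$ is positive semidefinite. By symmetry of $m$, we have $N=t^\top B_tt$, $\nabla N=nB_tt$ and $\nabla^2N=n(n-1)B_t$. At a strictly positive $t$, the second derivative of $N^{1/n}$ in direction $v$ is therefore
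\[
(n-1)N^{1/n-2}\left[(t^\top B_tt)(v^\top B_tv)-(v^\top B_tt)^2\right],
\]
which is nonnegative by Cauchy--Schwarz. So $N^{1/n}$ is convex, on all of $\R^\Omega_+$ by continuity. Being homogeneous of degree one, it is subadditive. Since $N(t)=M(p^t)\prod_jP_j(t)$, for any experiment and any agent $i$,
\[
M(p)^{1/n}\leq\sum_s\big[P_i(s)M(p^s)\big]^{1/n}\prod_{j\neq i}P_j(s)^{1/n}\leq\Big[\sum_sP_i(s)M(p^s)\Big]^{1/n}.
\]
The last step is H\"older's inequality. This is \eqref{e:fall} for $G=1-M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
\emph{R\'enyi type.} Let $f(z)=\kappa\prod_jz_j^{\alpha_j}$, where $\sum_j\alpha_j=1$ by homogeneity. Convexity means that $\kappa[(\alpha\cdot v)^2-\sum_j\alpha_jv_j^2]\geq0$ for all $v$. If $\kappa<0$, taking $v=e_j$ shows that all $\alpha_j\geq0$. If $\kappa>0$, exactly one $\alpha_j$ is positive: otherwise a nonzero $v$ supported on two positive coordinates, with $\alpha\cdot v=0$, would violate the inequality.

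Let $H(p)=\sum_\omega\prod_jp_j(\omega)^{\alpha_j}$. Then $H(p^t)=L(t)\prod_jP_j(t)^{-\alpha_j}$ for a positive linear function $L$. Put $r=1/\min\{|\alpha_j|:\alpha_j\neq0\}$. Let $J=H^r$ if $\kappa<0$ and $J=H^{-r}$ if $\kappa>0$, so that $-J$ is a strictly increasing transformation of $D_f$.

If $\alpha_i\neq0$, then $P_i(t)J(p^t)$ is a monomial in $L(t),P_1(t),\ldots,P_n(t)$ whose exponents sum to one, with exactly one of them positive. Such a monomial is subadditive by H\"older's inequality. Hence $J(p)\leq\sum_sP_i(s)J(p^s)$, and $i$ expects $-J$ to fall.

For the second form in \eqref{e:renyi}, convexity requires all $\gamma_j\geq0$. Apply the case $\kappa>0$ with $\alpha_j=-\varepsilon\gamma_j$ for $j\neq l$, and let $\varepsilon\downarrow0$. Then $H=1+\varepsilon D_f+o(\varepsilon)$, so $J\to\exp(-D_f/\underline\gamma)$, where $\underline\gamma$ is the least positive $\gamma_j$. The inequality passes to the limit.

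\emph{The converse.} Suppose no two-signal experiment strictly raises $D_f$ after both signals. Let $Z$ be the set on which $f$ is differentiable. It is a cone of full measure in $\R^n_{++}$, so every point of $\R^n_{++}$ is a sum of two points of $Z$. Call a profile $q$ \emph{regular} if every $q(\omega)\in Z$. Fix an agent $j$, and for regular $q$ let
\[
T(q)=\sum_\omega q_j(\omega)\,\partial_jf(q(\omega)).
\]

Take regular $q,q'$ with $D_f(q)=D_f(q')$. Form a prior on the disjoint union of their state spaces, with conditional beliefs $q$ and $q'$. Let agent $j$ give the two parts probabilities $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$, and let everyone else give each part probability $1/2$. Revealing the part yields the value $D_f(q)$ for sure. So the prior's value is at least $D_f(q)$, with equality at $\varepsilon=0$. Its derivative there, $[T(q)-T(q')]/2$, must vanish.

Thus $T$ is a function of $D_f$ on regular profiles. Both are affine in the weights when profiles are joined with weights common to all agents. It follows that $T-\alpha_jD_f$ is constant for some number $\alpha_j$.

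Let $\phi(z)=z_j\partial_jf(z)-\alpha_jf(z)$ on $Z$. It is homogeneous of degree one, and its sum is the same over all finite lists in $Z$ that add up to $\one$. Any two lists with equal totals can be scaled down and completed to such lists by the same two points of $Z$. So the sum of $\phi$ over a list depends only on the list's total. This defines an additive, positively homogeneous, hence linear, extension of $\phi$ to $\R^n_{++}$. Therefore, for each $j$,
\begin{equation}
\label{e:pde}
(z_j\partial_j-\alpha_j)f=\sum_lb_{jl}z_l
\end{equation}
almost everywhere, for some constants $b_{jl}$. Since $f$ is locally Lipschitz, it follows that $f$ is smooth and \eqref{e:pde} holds everywhere.

The operators $z_j\partial_j-\alpha_j$ commute, which gives $(e_l-\alpha)_k\,b_{jl}=(e_l-\alpha)_j\,b_{kl}$ for all $j,k,l$. If $\alpha\neq e_l$, the vector $(b_{jl})_j$ is thus a multiple of $e_l-\alpha$. We can make it zero by subtracting the same multiple of $z_l$ from $f$.

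If $\alpha$ is not a unit vector, this removes every right-hand side in \eqref{e:pde}, and $f=\kappa\prod_jz_j^{\alpha_j}$. If $\alpha=e_l$, what remains is $z_j\partial_j(f/z_l)=b_{jl}$. Then $f=z_l\sum_jb_{jl}\log z_j$ up to a linear function, with $\sum_jb_{jl}=0$ by homogeneity. In both cases $f$ is of R\'enyi type.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
A bet on the label is also a bet on the state, so necessity follows from \eqref{e:replicate}. For sufficiency, note that the forecast is feasible if there are numbers $\pi(s|\omega)\geq0$, and $c_j^s\geq0$ for $j\neq1$, such that
\[
\sum_s\pi(s|\omega)=1\ \text{ for all }\omega,\qquad
\sum_{\omega:\theta(\omega)=\theta}\pi(s|\omega)p_j(\omega)=c_j^sq_j^s(\theta)\ \text{ for all }j,s,\theta,
\]
where $c_1^s\equiv\lambda_s$. If this linear system has no solution, Farkas' lemma provides numbers $a_\omega$ and vectors $x^s(\theta)\in\R^n$ with
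\[
p(\omega)\cdot x^s(\theta(\omega))\leq a_\omega,\qquad
\E_{q_j^s}[x_j^s]\geq0\ \ (j\neq1),\qquad
\sum_s\lambda_s\E_{q_1^s}[x_1^s]>\sum_\omega a_\omega.
\]
Define $C$ by \eqref{e:economy}. Each $x^s$ is a bet that the others accept at $q^s$. Summing the constraints in \eqref{e:economy} gives $V_1^C(p)\leq\sum_\omega a_\omega$. Hence $\sum_s\lambda_sV_1^C(q^s)>V_1^C(p)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:polar}]
\emph{Lower bound.} Write $p_1=m+x$ and $p_2=m+y$, where $m=\min\{p_1,p_2\}$. Both $x$ and $y$ have mass $\delta(p)$. Let $m_s=\sum_\omega\pi(s|\omega)m(\omega)>0$, and define $x_s$ and $y_s$ likewise. The posteriors have overlap at least $m_s/(m_s+\max\{x_s,y_s\})$, so
\[
d_s\leq\frac{\max\{x_s,y_s\}}{m_s+\max\{x_s,y_s\}}.
\]
Fix $\rho$, and let $\chi(d)$ be the minimum in \eqref{e:polar}. If $x_s\geq y_s$, then $(m_s+x_s)\chi(d_s)\leq\rho x_s$. If $x_s<y_s$, then $m_s\chi(d_s)\leq(1-\rho)y_s$ and $x_s\chi(d_s)\leq\rho x_s$. In both cases $P_1(s)\chi(d_s)\leq\rho x_s+(1-\rho)y_s$. Summing over $s$ gives $\E_\tau[\chi(d)]\leq\delta(p)$.

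\emph{Construction.} List the atoms of $\tau$ as gaps $d_s$ with probabilities $\lambda_s$. Divide them at a threshold $d^*\in[0,1)$ into high and low gaps, splitting the atom at $d^*$ if necessary, so that
\[
\sum_{\text{high}}\lambda_sd_s=\sum_{\text{low}}\lambda_s\frac{d_s}{1-d_s}\equiv\delta^*.
\]
This is possible by the intermediate value theorem. At $\rho=1/(2-d^*)$, the first term of the minimum in \eqref{e:polar} applies to high gaps and the second to low gaps. So \eqref{e:polar} is at least $\delta^*$.

Let the states be pairs $(s,h)$ with $h\in\{0,1\}$, and let the experiment reveal $s$. Anne gives $s$ probability $\lambda_s$. Bob gives it probability $\lambda_s(1-d_s)$ if it is high and $\lambda_s/(1-d_s)$ if it is low. His probabilities sum to one by the choice of threshold. Conditional on $s$, Anne's and Bob's probabilities of $h=1$ are $(d_s+\varepsilon,\varepsilon)$ if $s$ is high and $(\varepsilon,d_s+\varepsilon)$ if it is low.

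For small $\varepsilon>0$, these priors have full support and generate $\tau$. In the limit $\varepsilon\to0$ they coincide on all states with $h=0$, and their total variation distance is $\delta^*$. So the infimum is at most $\delta^*$, which is at most \eqref{e:polar}.
\end{proof}

\end{document}
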